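\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\vars}{\mathcal{V}}
\newcommand{\iv}{\mathsf{iv}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\WP}{\mathsf{W[P]}}
\newcommand{\Refute}{\textup{Refute}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{Lifting Structural Tractability with Hidden Orders and Hidden Back Doors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Thorstensen, structural tractability lifts from table
constraints to global constraints when the constraints can check
partial assignments and the instances have sparse intersections. The
second condition says that enumerating the shared variables of a
constraint produces few partial solutions in every order. The
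enumeration itself needs only one good order.

We determine the cost of not knowing that order. Over a fixed domain,
if an instance on $n$ variables has orders that produce at most $N$
partial solutions per step, it can be reduced to a table instance with
the same hypergraph in time $n^{O(\log N)}$ times a polynomial. Unless
$\WP$ has randomised fixed-parameter algorithms, the exponent cannot be
made effectively $o(\log N)$, even for deciding one global constraint
together with unary constraints. Under the same assumption, the
fraction of good orders needed for polynomial time is inverse
polynomial. For algorithms that use the constraint as a black box, the
bound $n^{\Omega(\log N)}$ is unconditional. We also prove the
conditional bound on the exponent for back doors that exist but are
not known, and give quasi-polynomial algorithms for that case.
\end{abstract}

\section{Introduction}

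Constraint satisfaction problems (CSPs) whose constraints are tables
are tractable when their hypergraphs are acyclic or, more generally,
have bounded hypertree or fractional hypertree width~\cite{GLS,GM}.
Solvers, however, depend on global constraints, which are given by
algorithms. For these, acyclicity is not enough~\cite{GJ}, and one must
also restrict the constraints themselves~\cite{CJTZ}.

Thorstensen~\cite{T13,T16} found a restriction that is independent of
how constraints are represented. Suppose that each constraint can tell
whether a partial assignment extends to a satisfying one. We can then
list the assignments of the variables that it shares with other
constraints, adding one variable at a time, and replace it by a table.
To keep the lists short, he requires that \emph{every subset} of the
shared variables has few consistent assignments. Such instances are
said to have sparse intersections.

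This condition asks for much more than the proof uses. The enumeration
visits a single chain of subsets, so one good order is enough if we
know it. The difference matters already for the running example
of~\cite{T13}, the connected graph partition problem, whose encoding
turns out to have a good order but not sparse intersections. It is
therefore natural to ask whether the mere existence of a good order
suffices. A similar question arises for the second result
of~\cite{T13}, where the reduction uses a back door set for each
constraint that cannot check partial assignments.

In this paper, we answer both questions negatively, assuming that $\WP$
has no randomised fixed-parameter algorithms. Consider instances on $n$
variables over a fixed domain, with orders that keep every list to at
most $N$ assignments. We show that they can be reduced to tables in
time $n^{O(\log N)}$ times a polynomial, and that under this assumption
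the exponent is optimal. The hard instances are acyclic, and consist of
one global constraint and unary constraints. They remain hard if the
fraction of good orders falls below inverse polynomial at any
computable rate. With an inverse polynomial fraction, random restarts
succeed. The hard constraints are built for the purpose, so the result
limits the general theorem and not its use for any particular solver
constraint.

The closest earlier lower bounds concern \emph{finding} a hidden
structure. Alekhnovich and Razborov~\cite{AR} show, under an assumption
of the same kind, that short tree-like resolution refutations are hard
to find. Small back doors are hard to detect~\cite{CCH}, and can be
hard to assign even when they are known~\cite{HN}. These results do not
answer our questions, since an algorithm may decide an instance without
finding its good order, and our back doors are trivial to use once
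known. Our construction borrows an idea of Dobzinski and
Vondr\'ak~\cite{DV}, who turn oracle lower bounds for submodular
optimisation into computational ones by encoding the unique solution of
a formula with a list-decodable code. We need two codes, one hiding the
order and one hiding the solution, with ranges that meet exactly.

For orders, a quasi-polynomial upper bound can be obtained from known
methods for decision trees and tree-like resolution~\cite{BP,EH,Kul}.
We add a learning step to these methods. It makes the exponent depend
on $N$ alone, and covers enumerations that join two long lists instead
of adding one variable at a time.

\section{Global Constraints}

In this section, we recall the framework of~\cite{T13}. Every variable
$v$ has a finite nonempty domain $D(v)$. We treat assignments as sets of
variable-value pairs, so $\theta\subseteq\mu$ means that $\mu$ extends
$\theta$. The empty assignment is $\bot$, and $\theta[v=a]$ extends
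$\theta$ to a new variable $v$. Logarithms are binary, and randomised
algorithms may err with probability $1/3$.

\begin{definition}[Constraints and instances]
A \emph{global constraint} $e[\delta]$ consists of a polynomial-time
algorithm $e$ and a description $\delta$. The description specifies a
scope $\vars(\delta)$, and the algorithm uses it to decide which
assignments of the scope satisfy the constraint. A \emph{catalogue} is
any set of global constraints.

A \emph{CSP instance} $P=\langle V,C\rangle$ is a set of variables with a
set of constraints on them. We write $n=|V|$ and
$m=\sum_{v\in V}|D(v)|$, and assume $m\geq2$. The size of $P$ is
$|P|=n+m+\sum_{e[\delta]\in C}|\delta|$, and its hypergraph has the
scopes as hyperedges. The instance is \emph{classic} if every
description is a table of satisfying assignments.
\end{definition}

\begin{definition}[Partial assignment checking]
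An assignment is \emph{extendable} for $e[\delta]$ if its restriction to
$\vars(\delta)$ is contained in a satisfying assignment. A catalogue
allows \emph{partial assignment checking} if this can be decided in
polynomial time for its constraints.
\end{definition}

An assignment is \emph{consistent} with $P$ if it is extendable for every
constraint of $P$. Let $s(X)$ be the number of consistent assignments of
$X\subseteq V$. In the notation of~\cite{T13} this is
$|\mathsf{sol}(\mathsf{pj}_X(P))|$, provided that each constraint is
satisfiable on its own.

\begin{definition}[Sparse intersections]
Let $\iv(\delta)$ be the set of variables of $e[\delta]$ that occur in
another constraint of the instance. A class of instances has
\emph{sparse intersections} if there is a constant $c$ such that
$s(X)\leq|P|^c$ for all its instances $P$, all constraints $e[\delta]$
of $P$, and all $X\subseteq\iv(\delta)$.
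\end{definition}

To \emph{tabulate} $P$ is to compute a classic instance that has the same
hypergraph and is satisfiable exactly when $P$ is. The following lemma
is the core of Thorstensen's reduction.

\begin{lemma}[\cite{T13}]\label{lem:tabulate}
Suppose that for each constraint $e[\delta]$ of $P$ we are given a list
of consistent assignments of $\iv(\delta)$ that contains the restriction
of every solution. Then we can tabulate $P$, with one row for each
listed assignment.
\end{lemma}
\begin{proof}
Pad each listed assignment with a fixed new value on
$\vars(\delta)-\iv(\delta)$. A solution of $P$, padded in the same way,
satisfies these tables. Conversely, take a solution of the tables. Its
restriction to each $\iv(\delta)$ extends to an assignment satisfying
$e[\delta]$. These extensions add disjoint sets of variables, so they
combine into a solution of $P$. \qed
\end{proof}

With partial assignment checking, we obtain the consistent assignments
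of $X\cup\{v\}$ by trying each value of $v$ on each consistent
assignment of $X$. Repeating this along any ordering of $\iv(\delta)$
gives the lifting theorem.

\begin{theorem}[\cite{T13,T16}]\label{thm:lifting}
A class with sparse intersections, over a catalogue that allows partial
assignment checking, can be tabulated in polynomial time.
\end{theorem}

\section{CSP Instances with Few Solutions along One Order}

The definition below keeps only what the proof of
Theorem~\ref{thm:lifting} uses. Throughout, $N\geq2$ is an integer.

\begin{definition}[Sparse order]
A sequence $v_1,\dots,v_j$ of distinct variables is \emph{$N$-sparse} if
$s(\{v_1,\dots,v_i\})\leq N$ for every $i\leq j$. An instance \emph{has
$N$-sparse orders} if, for each constraint $e[\delta]$, some $N$-sparse
sequence contains all of $\iv(\delta)$.
\end{definition}

If the sequences are given, we can enumerate along them, project to the
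sets $\iv(\delta)$, and so tabulate $P$ in time polynomial in $|P|$ and
$N$.

\begin{example}[Connected graph partition]
Given a connected graph with vertex set $A$ and edge set $B$, we wish to
split $A$ into parts of size at most $\alpha$ so that at most $\beta$
edges join different parts. The encoding in~\cite{T13} gives each vertex
the domain $\{1,\dots,|A|\}$ and each edge the domain $\{0,1\}$. A
constraint on $A$ allows each value at most $\alpha$ times, and a
constraint on $B$ limits the number of ones to $\beta$. For each edge, a
ternary table forces its value to be $1$ if its endpoints differ.

This encoding does not have sparse intersections, even for $\beta=1$.
All of $A$ is shared, and for $\alpha=|A|-1$ every non-constant
assignment of $A$ is consistent. Indeed, each ternary table may
separately set its edge to $1$, and the constraint on $B$ does not meet
$A$.

It does have sparse orders. List $B$ first, and then $A$ so that each
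vertex but the first has an earlier neighbour. The value of a vertex is
forced unless the edge to that neighbour has value $1$. Every prefix
therefore has at most $(|B|+1)^\beta|A|^{\beta+1}$ consistent
assignments. This order is easy to find, so the problem is tractable for
fixed $\beta$, as stated in~\cite{T13}.
\end{example}

We can also do without being given the orders if they are plentiful.
Suppose that a fraction $p$ of the orderings of each $\iv(\delta)$ are
$N$-sparse. Pick one at random, and restart whenever a list grows beyond
$N$. This tabulates $P$ in expected time polynomial in $|P|$, $N$ and
$1/p$. In the next section, we show that Theorem~\ref{thm:lifting} is
unlikely to extend any further in this direction.

\section{Hiding an Order in a Global Constraint}

Our main assumption is the following. It holds unless, in particular,
$k$-Clique has a randomised fixed-parameter algorithm.

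\begin{assumption}\label{ass:wp}
Some problem in $\WP$ has no randomised fixed-parameter algorithm.
\end{assumption}

We use the standard fact that satisfiability of a circuit $\psi$ with at
most $k_0\log|\psi|$ inputs, parameterised by $k_0$, is
$\WP$-hard~\cite[Chapter~3]{FG}. For a bound in terms of $|P|$ alone, we
use a second assumption.

\begin{assumption}\label{ass:circuit}
There are constants $\gamma>0$ and $c$ such that no randomised algorithm
decides satisfiability of circuits with $x$ inputs and size at most
$x^c$ in time $O(2^{\gamma x})$.
\end{assumption}

We do not assume the Exponential Time Hypothesis. To our knowledge, the
recent subexponential algorithms for 3-SAT refute neither assumption;
see~\cite{Gas,KPSXZ} for those algorithms and their consequences.

Call an instance a \emph{star} if it has one constraint on all its
variables and one unary table on each variable. Stars are acyclic, and
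classic stars are decided by scanning one table. A lower bound for
deciding stars is thus also a lower bound for tabulating them.

\subsection{The Construction}

Fix integers $k\geq1$ and $b\geq\max(k,9)$, and put
\[
 \ell=kb,\qquad t=2\ell,\qquad V=\{1,\dots,k\}\times\{0,1\}^{3b}.
\]
Then $2^{3b}\leq n\leq2^{4b}$ and $3t\leq6b^2\leq2^b$. We are going to
encode a string $w\in\{0,1\}^\ell$ twice: as a set $S(w)$ of $k$
variables, and as a Boolean assignment $y_w$ of $V$. Any superset of
$S(w)$ with fewer than $t$ variables will narrow $w$ down to a short
list. So will any $t$ values of $y_w$.

\begin{definition}[Key]
A \emph{key} consists of functions
$h_i:\{0,1\}^{ib}\to\{0,1\}^{3b}$ for $1\leq i\leq k$, and vectors
$g_v\in\mathbb F_2^\ell$ for $v\in V$. For a string $u$ made of $i\leq k$
blocks $u^1,\dots,u^i$ of $b$ bits, and for $w\in\{0,1\}^\ell$, let
\[
 S(u)=\{(j,h_j(u^1\cdots u^j))\mid 1\leq j\leq i\},\qquad
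 y_w(v)=\langle g_v,w\rangle\bmod2 .
\]
The key is \emph{good} if the following hold for every $T\subseteq V$.
\begin{itemize}
\item[(K1)] If $|T|\leq t$, then for each $i\leq k$, fewer than $5t$
strings $u\in\{0,1\}^{ib}$ have $S(u)\subseteq T$.
\item[(K2)] If $|T|\geq t$, then the span of $\{g_v\mid v\in T\}$ has
codimension less than $10b$.
\end{itemize}
\end{definition}

We draw all parts of a key independently. Each $g_v$ is uniform. Each
$h_i$ is a uniform polynomial of degree less than $5t$ over the field
with $2^{3\ell}$ elements, with its input padded by zeros and its output
cut to $3b$ bits. The values of $h_i$ are then uniform and $5t$-wise
independent, and can be computed in time polynomial in $b$. We only
consider keys of this form.

\begin{lemma}\label{lem:key}
A random key is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
For both conditions it suffices to consider the at most $2^{4bt}$ sets
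$T$ of size exactly $t$.

Fix $T$ and $i\geq1$, and condition on functions $h_1,\dots,h_{i-1}$ for
which (K1) holds at level $i-1$. (It holds trivially at level $0$.) The
strings counted at that level have fewer than $5t2^b$ extensions by one
block. An extension $u$ is counted at level $i$ only if
$(i,h_i(u))\in T$, which has probability at most $t2^{-3b}$. Hence (K1)
fails at level $i$ with probability at most
\[
 \binom{5t2^b}{5t}(t2^{-3b})^{5t}\leq(3t2^{-2b})^{5t}\leq2^{-5bt}.
\]
Summing over $T$ and the first failing level gives at most $k2^{-bt}$.

If (K2) fails, then some subspace of codimension exactly $10b$ contains
$g_v$ for all $v$ in some set $T$. There are at most
$2^{10b\ell}=2^{5bt}$ such subspaces, so this has probability at most
$2^{5bt}2^{4bt}2^{-10bt}=2^{-bt}$. Finally, $(k+1)2^{-bt}\leq1/2$. \qed
\end{proof}

\begin{definition}[Hiding constraint]\label{def:hiding}
A description $\delta$ consists of $k$, $b$, a good key, a circuit
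$\varphi$ on $\ell$ inputs that accepts exactly one string $w$, and an
index $1\leq j\leq\ell$. A Boolean assignment $\theta$ of a set
$T\subseteq V$ is \emph{admissible} if
\begin{itemize}
\item[(a)] $|T|<t$ and $S(w)\not\subseteq T$, or
\item[(b)] the bit $w_j$ is $1$ and $\theta\subseteq y_w$.
\end{itemize}
The \emph{hiding constraint} has scope $V$ and domain $\{0,1,\Box\}$. An
assignment satisfies it if deleting the pairs with value $\Box$ leaves
an admissible assignment. The star $P_\delta$ consists of this
constraint and unary tables that forbid $\Box$.
\end{definition}

Note that $w$ is not part of the description, and that
$2^{3b}\leq|\delta|\leq2^{O(b)}+O(|\varphi|)$. Let $\Gamma$ be the
catalogue of all hiding constraints and these unary tables.

\begin{lemma}\label{lem:check}
Admissibility can be decided with $2^{O(b)}$ steps and at most $2^{10b}$
evaluations of $\varphi$. Hence $\Gamma$ allows partial assignment
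checking.
\end{lemma}
\begin{proof}
Let $\theta$ be a Boolean assignment of $T$. If $|T|<t$, list all
$u\in\{0,1\}^\ell$ with $S(u)\subseteq T$. We do so block by block,
trying all $2^b$ extensions of each surviving string. By (K1), fewer
than $5t$ strings survive each step. If $|T|\geq t$, list all $u$ with
$\theta\subseteq y_u$ by Gaussian elimination. By (K2), there are fewer
than $2^{10b}$.

Now evaluate $\varphi$ on the list. If we find $w$, we test (a) and (b)
directly. If we do not and $|T|<t$, then $S(w)\not\subseteq T$, so
$\theta$ is admissible. If we do not and $|T|\geq t$, then
$\theta\not\subseteq y_w$, so $\theta$ is not admissible. The time is
polynomial in $|\delta|$.

Each of (a) and (b) is preserved by restriction, and unassigned
variables can be filled with $\Box$. A partial assignment is therefore
extendable for the hiding constraint exactly when its Boolean part is
admissible. \qed
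\end{proof}

\begin{lemma}\label{lem:star}
The star $P_\delta$ is satisfiable if and only if $w_j=1$. At least a
fraction $n^{-k}$ of the orderings of $V$ are $2^k$-sparse.
\end{lemma}
\begin{proof}
The consistent assignments of $P_\delta$ are the admissible ones. Since
$n\geq t$, a solution must satisfy (b), which gives the first claim. We
have $s(X)\leq2^{|X|}$ for all $X$, and $s(X)\leq1$ when
$X\supseteq S(w)$. Thus every ordering that starts with the variables of
$S(w)$ is $2^k$-sparse, and these form a fraction $1/\binom nk$ of all
orderings. \qed
\end{proof}

These instances come close to having sparse intersections. They satisfy
$s(X)\leq1$ for every set of at least $t=O(\log^2n)$ variables, and
$s(X)\leq2^t\leq n^k$ for every set. In particular, enumeration in an
\emph{arbitrary} order takes $n^{O(k)}$ checks. We now show that nothing
does substantially better.

\subsection{Lower Bounds}

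\begin{theorem}\label{thm:lower}
Let $\iota$ be any computable, nondecreasing and unbounded function on
the positive integers. The following hold for randomised algorithms that
decide stars over $\Gamma$.
\begin{enumerate}
\item Under Assumption~\ref{ass:wp}, stars with $N$-sparse orders cannot
be decided, given $N$, in time
$f(N)\,n^{(\log N)/\iota(N)}\,|P|^{O(1)}$ for any computable $f$.
\item Under Assumption~\ref{ass:wp}, stars in which at least a fraction
$n^{-\iota(n)}$ of the orderings are $n$-sparse cannot be decided in
polynomial time.
\item Under Assumption~\ref{ass:circuit}, there is an $\varepsilon>0$
such that stars with $n$-sparse orders cannot be decided in time
$O(|P|^{\varepsilon\log|P|})$.
\item Let $b\geq k\geq20$ and $n=k2^{3b}$. An algorithm that accesses the
hiding constraint only through partial assignment checking needs, in the
worst case, at least $n^{k/8}/6$ checks to decide stars with $n$
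variables and $2^k$-sparse orders.
\end{enumerate}
\end{theorem}
\begin{proof}
The first three parts share a reduction. Let $\psi$ be a circuit with at
most $\ell=kb$ inputs, padded to exactly $\ell$. By Valiant and
Vazirani~\cite{VV}, we can construct in randomised polynomial time a
circuit $\varphi$ on the same inputs that accepts only strings accepted
by $\psi$. If $\psi$ is satisfiable, then $\varphi$ accepts exactly one
string with probability $\Omega(1/\ell)$.

Draw $\varphi$ and a key. For each $j\leq\ell$, build $P_\delta$ and run
the supposed algorithm on it, stopping it at its time bound $\tau$ and
repeating it to reduce its error to $1/(3\ell)$. Read the $\ell$ answers
as a string, and accept if $\psi$ accepts that string. We never accept
an unsatisfiable circuit, whatever the algorithm does on illegal
descriptions. By Lemmata~\ref{lem:key} and~\ref{lem:star}, we accept a
satisfiable one with probability $\Omega(1/\ell)$. With $O(\ell)$
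repetitions, we decide $\psi$ in time
\[
 (\tau+2^{O(b)})\,(|\psi|+\ell)^{O(1)}.
\]
The legal instances have $N$-sparse orders for $N=2^k\leq n$, and size
at most $2^{O(b)}+(|\psi|+\ell)^{O(1)}$. It remains to choose $k$ and
$b$.

For Part 1, let $\psi$ have at most $k_0\log|\psi|$ inputs. Take the
least $k\geq k_0$ with $\iota(2^k)\geq k_0$, and let
$b=\max(k,9,\lceil(k_0/k)\log|\psi|\rceil)$. Then
$2^b\leq2^{O(k)}|\psi|$, and
\[
 n^{(\log N)/\iota(N)}\leq2^{4kb/k_0}\leq2^{O(k^2)}|\psi|^4 .
\]
As $k$ is a computable function of $k_0$, this is a fixed-parameter
algorithm, contrary to Assumption~\ref{ass:wp}.

For Part 2, start from the same problem. Take $k=k_0$, let $b_0$ be
least with $\iota(2^{3b_0})\geq k$, and let
$b=\max(k,9,b_0,\lceil\log|\psi|\rceil)$. Then $\iota(n)\geq k$, so by
Lemma~\ref{lem:star} enough orderings are $n$-sparse. Since $2^b$ is at
most $|\psi|$ times a computable function of $k_0$, a polynomial $\tau$
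again gives a fixed-parameter algorithm.

For Part 3, let $\psi$ have $x$ inputs and size at most $x^c$, with $x$
large. Take $k=b=\lceil\sqrt x\,\rceil$. Then $|P_\delta|\leq2^{c'b}$
for an absolute constant $c'$, and the total time is
$2^{\varepsilon(c'b)^2+O(b)}$. This is $O(2^{\gamma x})$ if
$\varepsilon$ is small enough.

For Part 4, fix a good key and $j=1$, and choose $w$ uniformly. By
Lemma~\ref{lem:check}, we can answer $q$ checks by asking at most
$q2^{10b}$ questions of the form ``is $u=w$?''. Fix the coins of the
algorithm, and run it for at most $q$ checks with every such question
answered ``no''. For every $w$ that is not asked about, this is the true
run, so the output is the same for all of them. The algorithm is thus
correct with probability at most $1/2+q2^{10b-\ell}$. To reach $2/3$ it
needs $q\geq2^{(k-10)b}/6\geq2^{kb/2}/6\geq n^{k/8}/6$. \qed
\end{proof}

\section{Tabulating without the Order}

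In this section, we show that the exponent in Theorem~\ref{thm:lower} is
the right one. The algorithm applies to more than orders. One can also
list the assignments of a set by joining the lists of two other sets,
and we allow any sequence of such steps. This resembles the join
decompositions that Ganian, Ordyniak and Szeider~\cite{GOS} define for
tables, although we measure sets by $s$ and not by the sizes of derived
relations.

\begin{definition}[Reachable set]
The \emph{$N$-reachable} sets are defined inductively. A set $X$ is
$N$-reachable if $s(X)\leq N$ and $X\subseteq Y\cup Y'$, where each of
$Y$ and $Y'$ is a singleton or $N$-reachable.
\end{definition}

Every prefix of an $N$-sparse sequence is $N$-reachable. To analyse such
sets, we use a version of Littlestone's mistake trees~\cite{Lit}.

\begin{definition}[Depth]
Let $\cL$ be a family of assignments that is closed under restriction,
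and call its members \emph{live}. A live assignment \emph{splits $0$
times} in a set $X$. An assignment $\theta$ \emph{splits $q+1$ times} in
$X$ if, for some unassigned $v\in X$ and values $a\neq a'$, both
$\theta[v=a]$ and $\theta[v=a']$ split $q$ times in $X$. Let
$\dep_X(\theta)$ be the largest number of times that $\theta$ splits in
$X$, or $-1$ if $\theta$ is not live.
\end{definition}

By induction, if $\theta$ splits $q$ times then so do its restrictions.
Thus depth cannot increase when we extend $\theta$, nor when we shrink
$X$ or $\cL$. Moreover, if $\theta$ is live and $v\in X$ is unassigned,
then
\begin{equation}\label{eq:drop}
 \dep_X(\theta[v=a])<\dep_X(\theta)
 \quad\text{for all but at most one }a\in D(v),
\end{equation}
since two exceptions would give one more split.

\begin{lemma}\label{lem:union}
If $\theta$ is live, then
$\dep_{X\cup X'}(\theta)\leq\dep_X(\theta)+\dep_{X'}(\theta)$.
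\end{lemma}
\begin{proof}
We show by induction on $q$ that if $\theta$ splits $q$ times in
$X\cup X'$, the sum is at least $q$. This is clear for $q=0$. Otherwise,
say that the first split is on $v\in X$. Both extensions have sum at
least $q-1$. By~\eqref{eq:drop}, one of them has smaller depth in $X$
than $\theta$ has, and its depth in $X'$ is no larger. \qed
\end{proof}

Algorithm~\ref{alg:refute} is Kullmann's generalised unit
propagation~\cite{Kul}, run with an arbitrary test on assignments. Its
loop runs at most $n+1$ times with at most $m$ recursive calls each, so
for $q\geq1$ it makes $m^{O(q)}$ tests.

\begin{algorithm}[h]
\begin{algorithmic}
\Procedure{Refute}{$\theta,q$}
 \While{the test accepts $\theta$}
  \If{$q=0$} \Return false \EndIf
  \State call $\Refute(\theta[v=a],q-1)$ for all unassigned $v$ and all
   $a\in D(v)$
  \If{for some such $v,a$, the calls for all other values of $v$ returned true}
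   \State $\theta\leftarrow\theta[v=a]$
  \Else
   \State \Return false
  \EndIf
 \EndWhile
 \State \Return true
\EndProcedure
\end{algorithmic}
\caption{Try to show that no solution extends $\theta$}
\label{alg:refute}
\end{algorithm}

\begin{lemma}\label{lem:refute}
Suppose that the test accepts every restriction of a solution, and
accepts only live assignments.
\begin{enumerate}
\item If a solution extends $\theta$, then $\Refute(\theta,q)$ is false.
\item If $\dep_X(\theta)<q$ and no live extension of $\theta$ assigns all
of $X$, then $\Refute(\theta,q)$ is true.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on $q$, and are immediate for $q=0$. Let a
solution $y$ extend $\theta$. The call for $\theta[v=y(v)]$ is false for
every unassigned $v$, so the loop can only add pairs from $y$. The test
therefore never rejects, which proves Part~1.

The hypotheses of Part 2 pass to all extensions of $\theta$. Whenever
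the test accepts the current assignment, it is live, so it leaves some
$v\in X$ unassigned. By~\eqref{eq:drop} and induction, the calls for all
but at most one value of $v$ return true. Hence the procedure never
returns false. \qed
\end{proof}

A reachable set can have depth greater than $\log N$ with respect to the
consistent assignments, as many of them may be dead ends. We remove this
obstacle by learning short nogoods.

\begin{lemma}\label{lem:learn}
Let $P$ be over a catalogue that allows partial assignment checking.
There is a family $\cL$ of consistent assignments, closed under
restriction and containing all solutions, such that
$\dep_X(\bot)\leq\log N$ for every $N$-reachable set $X$. Given $P$ and
$N$, membership in $\cL$ can be decided in time
$m^{O(\log N)}|P|^{O(1)}$.
\end{lemma}
\begin{proof}
Let $r=\lfloor\log N\rfloor+1$. We keep a set of nogoods, initially
empty. An assignment is live if it is consistent and contains no nogood,
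and we use liveness as the test. As long as some live $\theta$ on at
most $r$ variables makes $\Refute(\theta,2r)$ true, we add $\theta$ as a
nogood. There are at most $(m+1)^r$ candidates, which gives the time
bound. By Part 1 of Lemma~\ref{lem:refute}, solutions remain live
throughout. Let $\cL$ be the final family. We may assume that $\bot$ is
live, since otherwise every depth is $-1$.

We prove $\dep_X(\bot)<r$ by induction on reachability. Singletons have
depth at most $1<r$. So if $X\subseteq Y\cup Y'$ is as in the
definition, Lemma~\ref{lem:union} gives $\dep_X(\bot)<2r$. It follows
that every live assignment of at most $r$ variables of $X$ extends to a
live assignment of $X$. Otherwise, by Part 2 of Lemma~\ref{lem:refute},
it would have become a nogood.

Now suppose that $\bot$ splits $r$ times in $X$. This yields $2^r$ live
assignments, each of $r$ variables of $X$, any two of which disagree on
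some variable. Their extensions to $X$ are distinct and consistent, so
$s(X)\geq2^r>N$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $P$ be over a catalogue that allows partial assignment checking, and
suppose that each $\iv(\delta)$ is contained in an $N$-reachable set.
Given only $P$ and $N$, we can tabulate $P$ in time
$m^{O(\log N)}|P|^{O(1)}$, with at most $N$ rows in each table.
\end{theorem}
\begin{proof}
Take $\cL$ and $r$ as in the proof of Lemma~\ref{lem:learn}, and let
$X\supseteq\iv(\delta)$ be $N$-reachable. The algorithm does not know
$X$. It lists the live assignments of $\iv(\delta)$, adding variables in
an arbitrary order.

As a live assignment is built in this order, $\dep_X$ drops at most
$r-1$ times. By~\eqref{eq:drop}, at most one value avoids a drop at each
step. A live assignment of a prefix is thus determined by the pairs at
which the depth drops, and every list has at most $(m+1)^{r-1}$ entries.

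From the final list, discard each $\theta$ for which $\Refute(\theta,r)$
is true. By Lemma~\ref{lem:refute}, the restrictions of solutions
survive, and every survivor extends to a consistent assignment of $X$.
Hence at most $N$ survive, and Lemma~\ref{lem:tabulate} applies. \qed
\end{proof}

Over a fixed domain we have $m=O(n)$, so this matches Parts 1 and 4 of
Theorem~\ref{thm:lower}. The following consequence matches Part 3.

\begin{corollary}
Let $\mathcal H$ be a class of hypergraphs on which classic instances
are tractable, and fix a constant $c$ and a catalogue that allows
partial assignment checking. Instances over this catalogue that have
hypergraphs in $\mathcal H$ and $|P|^c$-sparse orders can be decided in
time $|P|^{O(\log|P|)}$.
\end{corollary}

\section{Back Doors}

A back door is a set of variables whose assignment makes a problem
easy~\cite{WGS}. Thorstensen~\cite{T13} uses back doors to admit
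constraints that do not allow partial assignment checking. His reduction
enumerates the assignments of each back door set, and so needs to know
these sets. Below, we examine what happens when they are only known to
exist. We state the definitions so that the algorithm attached to a back
door is not told the set either.

\begin{definition}[Back door]
A \emph{checker} for a catalogue is a polynomial-time algorithm that
takes a constraint and a partial assignment of its scope, and accepts or
rejects. A set $W\subseteq\vars(\delta)$ is a \emph{back door} for
$e[\delta]$ if the checker correctly decides extendability for every
assignment whose variables include $W$. The checker is \emph{sound} if
it never rejects an extendable assignment.
\end{definition}

\begin{definition}[Sparse back door cover]
Fix a catalogue $\Gamma_{PAC}$ that allows partial assignment checking,
and a catalogue $\Gamma_{BD}$ with a checker. For an instance $P$ over
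their union, let $Q$ be the instance that keeps only the constraints in
$\Gamma_{PAC}$. Then $P$ has an \emph{$N$-sparse back door cover} if each
of its other constraints has a back door $W$ such that every subset of
$W$ has at most $N$ assignments consistent with $Q$.
\end{definition}

\begin{theorem}\label{thm:bd-lower}
There is a class of Boolean stars with sparse intersections, over a
catalogue with a sound checker together with unary tables, for which
Parts 1 and 3 of Theorem~\ref{thm:lower} hold with sparse back door
covers in place of sparse orders. The hard instances have back doors of
size at most $\log n$.
\end{theorem}
\begin{proof}
For $\delta$ as in Definition~\ref{def:hiding}, consider the Boolean
constraint on $V$ that is satisfied by the admissible assignments of
$V$. It allows only $y_w$ if $w_j=1$, and nothing otherwise. An
assignment is therefore extendable exactly when it satisfies (b). Use
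the admissibility test of Lemma~\ref{lem:check} as the checker. It is
sound, and $S(w)$ is a back door, since (a) fails on its supersets.

Add unary tables that allow both values, and let these form $Q$. The
resulting star has $s(X)\leq1$ for every $X$, and has a $2^k$-sparse back
door cover. It is satisfiable if and only if $w_j=1$. The reduction in
the proof of Theorem~\ref{thm:lower} now applies unchanged. \qed
\end{proof}

For an upper bound, the difficulty is that a checker which is not sound
tells us nothing until we have assigned all of an unknown set. We must
therefore guess the values of a solution on that set without getting any
other value wrong. The next lemma does so. Its proof combines
Yannakakis's protocol for cliques and independent sets~\cite{Yan} with
the counting of shattered sets used by Alon et al.~\cite{AHHM}.

\begin{lemma}\label{lem:sandwich}
Let $Q$ be over a catalogue that allows partial assignment checking. In
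time $m^{O(\log N\log m)}|Q|^{O(1)}$ we can compute a family $F$ of
assignments with the following property. If $y$ is a solution of $Q$ and
$s(X)\leq N$ for all $X\subseteq W$, then some $\theta\in F$ satisfies
$y|_W\subseteq\theta\subseteq y$.
\end{lemma}
\begin{proof}
A \emph{fork} is a variable with two of its values, and a \emph{cube} is a
set of forks on distinct variables. A cube is \emph{open over $\theta$}
if it avoids the variables of $\theta$, and each way of choosing one
value from every fork extends $\theta$ to a consistent assignment.

We build a tree of states $(\theta,\cZ)$, where $\cZ$ is a family of
cubes open over $\theta$. States with $\cZ=\emptyset$ are discarded. At
the root, $\theta=\bot$ and $\cZ$ consists of all open cubes with at
most $\log N$ forks. For unassigned $v$, let $\cZ_{v=a}$ consist of the
cubes of $\cZ$ that are open over $\theta[v=a]$. Call $a$ \emph{popular}
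for $v$ if $|\cZ_{v=a}|>\frac23|\cZ|$. For a fork $f=(v,\{a,a'\})$, let
\[
 \cZ_f=\{Z\in\cZ_{v=a}\cap\cZ_{v=a'}\mid Z\cup\{f\}\notin\cZ\}.
\]
The cubes in $\cZ_{v=a}\cup\cZ_{v=a'}$ avoid $v$. Adding $f$ maps the
cubes of the intersection that are not in $\cZ_f$ injectively to cubes
of $\cZ$ that use $v$. Therefore
$|\cZ_{v=a}|+|\cZ_{v=a'}|\leq|\cZ|+|\cZ_f|$. In particular, if both
values of $f$ are popular, then $|\cZ_f|>\frac13|\cZ|$.

A state has a child $(\theta[v=a],\cZ_{v=a})$ for each unpopular value
$a$ of an unassigned variable $v$. It also has a child
$(\theta,\cZ-\cZ_f)$ for each fork $f$ with two popular values. Each
child keeps at most two thirds of the cubes, and the root has
$m^{O(\log N)}$ of them. So the tree has height $O(\log N\log m)$, and
each state has at most $m+m^2$ children. For every state, we put into
$F$ the extension of $\theta$ that gives each unassigned variable with
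exactly one popular value that value.

Fix $y$ and $W$. Call a state \emph{valid} if $\theta\subseteq y$ and
$\cZ$ contains every cube on variables of $W$ that is open over
$\theta$. Valid states contain the empty cube, so are not discarded. The
root is valid, since an open cube with $i$ forks on $W$ gives $2^i$
consistent assignments of a subset of $W$. Take a valid state with no
valid child.

For every unassigned $v$, the value $y(v)$ is popular, as otherwise the
child for $v=y(v)$ would be valid. Suppose that some unassigned $v\in W$
had a second popular value, and let $f$ be the fork of the two. If a
cube $Z$ on $W$ is open over both extensions of $\theta$, then
$Z\cup\{f\}$ is open over $\theta$, and so lies in $\cZ$. Thus $\cZ_f$
contains no cube on $W$, and the child for $f$ would be valid. Hence the
member of $F$ from this state agrees with $y$ and assigns all of $W$.
\qed
\end{proof}

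\begin{theorem}\label{thm:bd-upper}
Let $P$ come from a class with sparse intersections, and have an
$N$-sparse back door cover. Given only $P$ and $N$, we can tabulate $P$
in time $m^{O(\log N\log m)}|P|^{O(1)}$. If the checker is sound, time
$m^{O(\log N)}|P|^{O(1)}$ suffices.
\end{theorem}
\begin{proof}
For each constraint $e[\delta]$ outside $Q$ we give a \emph{filter}. This
is a procedure that accepts all restrictions of solutions of $P$, and
accepts only assignments that are extendable for $e[\delta]$. We then
enumerate the shared variables of each constraint in any order, keeping
the assignments that are consistent with $Q$ and pass all filters. These
are consistent with $P$, so every list has polynomial length, and
Lemma~\ref{lem:tabulate} applies. Let $W$ be the unknown back door of
$e[\delta]$, and $\mu$ the assignment to be filtered.

In general, compute $F$ from Lemma~\ref{lem:sandwich}. For each
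$\theta\in F$ that agrees with $\mu$, restrict $\mu\cup\theta$ to
$\vars(\delta)$. Try to complete it one variable at a time, always
choosing a value that the checker accepts. Accept if one of the
completed assignments satisfies $e[\delta]$, in which case $\mu$ is
certainly extendable. If a solution $y$ extends $\mu$, then for some
$\theta$ we have $y|_W\subseteq\mu\cup\theta\subseteq y$. Every answer of
the checker in that attempt is correct, so the attempt succeeds.

If the checker is sound, take $\cL$ from Lemma~\ref{lem:learn} applied
to $Q$. Adding one variable at a time shows that $W$ is $N$-reachable in
$Q$. Obtain $\cL'$ from $\cL$ by removing the assignments that assign
all of $W$ and are not extendable for $e[\delta]$. This family is closed
under restriction, and $\dep_W(\mu)\leq\log N$ with respect to it.

Let the test accept the members of $\cL$ whose restriction to
$\vars(\delta)$ the checker accepts. It accepts all restrictions of
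solutions of $P$, and only members of $\cL'$. If $\mu$ is not extendable
for $e[\delta]$, then no extension of $\mu$ in $\cL'$ assigns all of
$W$. By Lemma~\ref{lem:refute}, we obtain a filter by accepting $\mu$
exactly when $\Refute(\mu,\lfloor\log N\rfloor+1)$ is false. \qed
\end{proof}

\section{Summary and Future Work}

We have examined how much of the sparse intersections condition is
needed to lift structural tractability. An inverse polynomial fraction
of good orders gives expected polynomial time, and under
Assumption~\ref{ass:wp} this cannot be relaxed at any computable rate. A
single unknown order costs a factor $m^{O(\log N)}$. This exponent is
optimal under the same assumption, and unconditionally for black-box
algorithms. Unknown back doors with a sound checker have the same
conditionally optimal exponent.

Two questions remain. For checkers that are not sound, our exponents
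differ by a factor $\log m$. Also, the catalogue $\Gamma$ is defined by
conditions, a good key and a uniquely satisfiable circuit, that we do
not know how to verify efficiently. The framework of~\cite{T13} permits
this, but it would be interesting to obtain the same lower bound for a
catalogue of constraints found in solvers.

\end{document}
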